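\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title{Short proofs of the separations between learning\\ with and without quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Cotler, Huang and Li proved that, without quantum memory, shadow tomography of $M$
observables on $n$ qubits takes $\tilde\Theta(\min(M,2^n)/\eps^2)$ copies in the worst case.
We give elementary proofs of this theorem and of the lower bounds that accompany it.
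\begin{itemize}
\item We prove the shadow tomography lower bound in about a page, for the same Haar-random
observables. One application of Jensen's inequality on a spherical cap replaces L\'evy's lemma,
Bernstein's inequality and the covering net. The resulting bound, $\min(M,2^n)/(700\eps^2)$,
loses no logarithm and holds for all $0<\eps<1$. It applies even if each estimate only has to
be correct on its own, and is then optimal up to a constant.
\item We also give short proofs of their lower bounds for Pauli observables, purity testing,
bounded memory and channels. For channels, integration by parts replaces the Weingarten
calculus for the unitary, orthogonal and symplectic groups.
\end{itemize}
\end{abstract}

\section{Introduction}

An experimenter who studies an unknown quantum state $\rho$ usually wants a list of
expectation values $\Tr(O_1\rho),\dots,\Tr(O_M\rho)$. Estimating them to accuracy $\eps$ is the
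problem of \emph{shadow tomography}~\cite{Aar18}. If copies of an $n$-qubit state can be stored
and measured jointly, then $\mathrm{poly}(n,\log M,1/\eps)$ of them suffice. An algorithm
\emph{without quantum memory} must instead measure each copy before it receives the next,
although it may choose its measurements adaptively.

The main theorem of Chen, Cotler, Huang and Li~\cite[Theorem 1.1 and Corollary 5.7]{CCHL}
says that this restriction can be exponentially costly. For Haar-random observables, with
constant probability, every such algorithm needs $\Omega(\min(M/\log M,2^n)/\eps^2)$ copies.
Our purpose is to give a simpler proof of that theorem.

\subsection{Our Results}

Throughout, $d=2^n\ge2$, and $Z$ is the Pauli $Z$ operator on the last qubit.

\begin{theorem}[Shadow tomography]\label{thm:main}
Let $O_i=U_iZU_i^\dagger$ for $i=1,\dots,M$, where the $U_i$ are independent Haar-random
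unitaries. With probability at least $1-2^{-d}$, the following holds for all $0<\eps<1$.
Suppose that an algorithm without quantum memory, which may depend on the $O_i$, uses $T$
copies of $\rho$ and outputs $\hat o_1,\dots,\hat o_M$ such that
\begin{equation}\label{eq:goal}
\Pr\big[\,|\hat o_i-\Tr(O_i\rho)|\le\eps\,\big]\ge 2/3
\qquad\text{for every state $\rho$ and every $i$.}
\end{equation}
Then $T\ge \min(M,2^n)/(700\,\eps^2)$.
\end{theorem}

In~\cite{CCHL} all estimates must be correct simultaneously, which implies~\eqref{eq:goal}.
The list there consists of $M/2$ independent observables and their negatives. So
Theorem~\ref{thm:main}, applied with $M/2$, gives their bound without the factor $\log M$.
The known matching upper bound is recalled in Section~\ref{sec:upper}.

Table~\ref{tab} lists the other lower bounds of~\cite{CCHL}, which we also reprove. None of them
is needed for Theorem~\ref{thm:main}, whose proof starts in Section~\ref{sec:prelim} and ends
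in Section~\ref{sec:random}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Task & Lower bound in \cite{CCHL} & Lower bound proved here\\ \hline
Shadow tomography & $\Omega(\min(M/\log M,d)/\eps^2)$ & $\min(M,d)/(700\eps^2)$ [Thm~\ref{thm:main}]\\
Pauli observables & $\Omega(d/\eps^2)$ & $(d+1)/(18\eps^2)$ [Cor~\ref{cor:pauli}]\\
Purity testing & $\Omega(d^{1/2})$ & $(d/3)^{1/2}$ [Thm~\ref{thm:purity}]\\
Paulis, $k$-qubit memory & $\Omega(2^{(n-k)/3})$ & $2^{(n-k)/2}/\sqrt3$ [Thm~\ref{thm:memory}]\\
Depolarizing vs.\ unitary & $\Omega(d^{1/3})$ & $d^{1/3}/7$ [Cor~\ref{cor:channel}]\\
Symmetry class & $\Omega(d^{2/7})$ & $d^{1/3}/7$ [Cor~\ref{cor:channel}]
\end{tabular}
\caption{Copies or queries needed. Stronger bounds for the fourth and fifth rows are known by
longer arguments; see Section~\ref{sec:related}.}\label{tab}
\end{table}

\section{Technical Overview}

For a list of observables, define
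\begin{equation}\label{eq:kappa}
S(\sigma)=\sum_{i=1}^M\Tr(O_i\sigma)^2,\qquad \kappa=\max_{\psi\text{ pure}}S(\psi).
\end{equation}
The ratio $\kappa/M$ is the parameter $\delta$ of~\cite{CCHL}. One can think of $\kappa$ as a
budget that each measurement outcome has to divide among the $M$ observables. Determining the
sign of an expectation value of size $\eps$ costs about $1/\eps^2$. Hence
$T\kappa\gtrsim M/\eps^2$, and Lemma~\ref{lem:budget} verifies this in one display.

The real work is to bound $\kappa$, which is a maximum over all pure states. The proof
in~\cite{CCHL} uses L\'evy's lemma to show that each expectation value is sub-Gaussian. It
deduces that the squares are subexponential, applies Bernstein's inequality, takes a union
bound over a net, and passes from the net to the sphere by a Lipschitz estimate. The last step
has an additive error. This calls for a mesh of $1/M$, which is the source of the logarithm.

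\paragraph{Averaging over a cap.}
We never approximate the maximizer $\psi$. Consider all pure states having fidelity at least
$3/4$ with it. An individual one may have very different expectation values from $\psi$. Their
\emph{average}, however, is a combination of $\psi$ and the identity, and traceless observables
do not see the identity. Averaging therefore multiplies all $M$ expectation values by one
common factor, which is at least $1/2$. The cap has measure $4^{1-d}$, so convexity gives
\[
e^{d\kappa/16}\le 4^{d-1}\E_\phi e^{dS(\phi)/4}
\]
for a Haar-random state $\phi$. No maximum remains on the right. For independent observables,
its expectation is a product of $M$ identical one-dimensional integrals.

\paragraph{The other tasks.}
For purity testing and for channels, we show that after $t$ experiments the posterior mean of
the next state to be measured is close to its value under the null hypothesis. For bounded
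memory we use a hybrid argument.

\section{Related Work}\label{sec:related}

\paragraph{Shadow tomography without memory.}
The hard instance, the parameter $\kappa/M$ and the pairing of $O_i$ with $-O_i$ all come
from~\cite{CCHL}, which builds on~\cite{BCL20,HKP21,ACQ22}. Lemma~\ref{lem:budget} is a variant
of their Theorem 5.5. We compare the two signs directly through the Hellinger affinity and sum
over $i$, in the manner of Assouad's method~\cite{Yu97}. Later work treats arbitrary sets of
Paulis~\cite{CGY24}, the high-precision regime~\cite{CGZ26} and restricted
measurements~\cite{LN22}. We do not know of an earlier proof of the general bound that is
simpler than the original one.

\paragraph{Avoiding nets.}
Bounding a maximum by an integral is an established idea. Barvinok~\cite{Bar02} does so for
polynomials on group orbits. Harrow~\cite[Section 3]{Har13} discusses averaging over small
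balls, and uses moments and the symmetric subspace to study random subspaces.
Aden-Ali~\cite{AA25} bounds injective norms of random tensors by a PAC-Bayesian change of
measure. Lemma~\ref{lem:cap} is an elementary instance of the same principle. Our contribution
is to observe that, for traceless observables, a single large cap does all the work.

\paragraph{The other separations.}
Stronger results than ours are known for two tasks. Tao and Shen~\cite{TS26} prove
$\Omega(2^{n-k}/\eps^2)$ for Paulis with $k$ qubits of memory, and Chen, Wang, Long and
Ying~\cite{CWLY23} prove $\Omega(\sqrt d)$ for depolarizing versus unitary channels. Other
routes to the purity bound use Marcus's permanent inequality~\cite{Mar63} or partial
transposition~\cite{AB26}. The channel tasks are from~\cite{ACQ22}, and analogues for the
circular ensembles are studied in~\cite{Liu26}. Hybrid arguments~\cite{BBBV97}, posterior
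analysis of adaptive measurements~\cite{CHLLS23} and integration by parts against Haar
measure~\cite{Has07} are familiar tools.

\section{Preliminaries}\label{sec:prelim}

We write $\psi=\ket\psi\bra\psi$ for a unit vector $\ket\psi$. The operator, trace and Frobenius
norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

\subsection{Learning without quantum memory}

An algorithm measures each of $T$ copies with a POVM that depends on the earlier outcomes.
Splitting a POVM element into its spectral components only gives the algorithm more
information, so we may assume that every element has the form $w\psi$ with $w>0$. The sequences
of outcomes form a tree of depth $T$. A node $u$ at depth $t$ is reached with probability
\begin{equation}\label{eq:tree}
p^\rho(u)=\prod_{j=1}^t w_j\Tr(\rho\,\psi_j),
\end{equation}
where $w_j$ and $\psi_j$ depend on $u$ but not on $\rho$. Private randomness is treated as part
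of the outcomes, so the output is a function of the leaf. For continuous outcomes, read sums as
integrals.

\subsection{Two elementary facts}

\begin{fact}\label{fact:test}
If an event has probability at least $2/3$ under $p$ and at most $1/3$ under $q$, then
$\sum_\ell\sqrt{p(\ell)q(\ell)}\le17/18$.
\end{fact}
\begin{proof}
Call the sum $A$. Cauchy--Schwarz, applied to $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$, gives
$1/9\le\tv(p,q)^2\le(1-A)(1+A)\le2(1-A)$.
\end{proof}

\begin{fact}\label{fact:haar}
For a Haar-random pure state $\phi$ and a fixed pure state $\psi$,
\[
\Pr[\Tr(\psi\phi)\ge3/4]=4^{1-d}
\qquad\text{and}\qquad
\E e^{d\Tr(Z\phi)^2/4}\le\sqrt2 .
\]
\end{fact}
\begin{proof}
The vector $\ket\phi$ is a normalized complex Gaussian vector, so its squared moduli are
independent exponential variables divided by their sum. Thus for a projector $\Pi$ of rank $r$,
the density of $\Tr(\Pi\phi)$ is proportional to $y^{r-1}(1-y)^{d-r-1}$. Taking $r=1$ gives the
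first claim.

Taking $r=d/2$ shows that $X=\Tr(Z\phi)$ has density proportional to $(1-x^2)^{d/2-1}$ on
$[-1,1]$. The derivative of $x^{2j-1}(1-x^2)^{d/2}$ integrates to zero, so
$\E X^{2j}=\frac{2j-1}{d+2j-1}\E X^{2j-2}$. The even moments of $\sqrt d\,X$ are therefore at
most those of a standard real Gaussian $g$, and $\E e^{dX^2/4}\le\E e^{g^2/4}=\sqrt2$.
\end{proof}

\section{Separations in learning quantum states}

\subsection{Shadow tomography}

In the next two lemmas, $O_1,\dots,O_M$ are arbitrary traceless Hermitian matrices with
$O_i^2=I$, and $S$ and $\kappa$ are as in~\eqref{eq:kappa}.

\begin{lemma}[General lower bound]\label{lem:budget}
An algorithm without quantum memory that satisfies~\eqref{eq:goal} with $0<\eps<1$ uses
$T\ge M/(18\eps^2\kappa)$ copies.
\end{lemma}
\begin{proof}
Fix $\eta\in(\eps,1]$. Let $p_i^\pm$ and $q$ be the leaf distributions for the states
$(I\pm\eta O_i)/d$ and $I/d$. In the first two states $O_i$ has expectation $\pm\eta$, so
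Fact~\ref{fact:test} applies to $p_i^+$, $p_i^-$ and the event $\hat o_i>0$.

For a leaf $\ell$ with outcomes $\psi_1,\dots,\psi_T$, put $x_{it}=\Tr(O_i\psi_t)\in[-1,1]$.
By~\eqref{eq:tree}, $p_i^\pm(\ell)=q(\ell)\prod_t(1\pm\eta x_{it})$. Since
$\prod_t\sqrt{1-a_t}\ge\prod_t(1-a_t)\ge1-\sum_ta_t$ for $a_t\in[0,1]$,
\[
\sum_i\sqrt{p_i^+(\ell)\,p_i^-(\ell)}
=q(\ell)\sum_i\prod_t\sqrt{1-\eta^2x_{it}^2}
\ge q(\ell)\Big(M-\eta^2\sum_tS(\psi_t)\Big)
\ge q(\ell)\,(M-\eta^2T\kappa).
\]
Summing over $\ell$ gives $\frac{17}{18}M\ge M-\eta^2T\kappa$. Let $\eta$ decrease to $\eps$.
\end{proof}

\subsubsection{Lower bound for random observables}\label{sec:random}

\begin{lemma}[Averaging over a cap]\label{lem:cap}
For a Haar-random pure state $\phi$, we have $e^{d\kappa/16}\le4^{d-1}\E_\phi e^{dS(\phi)/4}$.
\end{lemma}
\begin{proof}
Let $\psi$ attain $\kappa$, let $C$ be the event $\Tr(\psi\phi)\ge3/4$, and let
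$\sigma=\E[\phi\mid C]$. The state $\sigma$ commutes with every unitary that fixes $\ket\psi$.
Hence $\sigma=a\psi+b(I-\psi)$, where $a\ge3/4$ and consequently $b\le1/4$. The $O_i$ are
traceless, so $S(\sigma)=(a-b)^2S(\psi)\ge\kappa/4$. The function $e^{dS/4}$ is convex and
positive, so Jensen's inequality gives
\[
e^{d\kappa/16}\le e^{dS(\sigma)/4}\le\E\big[e^{dS(\phi)/4}\bigm|C\big]
\le\frac{\E e^{dS(\phi)/4}}{\Pr[C]} .
\]
Finally, $\Pr[C]=4^{1-d}$ by Fact~\ref{fact:haar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each fixed $\phi$, the states $U_i^\dagger\phi U_i$ are independent and Haar-random. By
Lemma~\ref{lem:cap} and Fact~\ref{fact:haar},
\[
\E_U e^{d\kappa/16}
\le4^{d-1}\E_\phi\prod_{i=1}^M\E_{U_i}e^{d\Tr(ZU_i^\dagger\phi U_i)^2/4}
\le4^{d}\,2^{M/2}.
\]
By Markov's inequality, $e^{d\kappa/16}\le8^d2^{M/2}$ with probability at least $1-2^{-d}$.
In that case
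\[
\kappa\le\Big(48+\frac{8M}d\Big)\ln2\le\frac{56\ln2\cdot M}{\min(M,d)} .
\]
Now apply Lemma~\ref{lem:budget} and note that $18\cdot56\ln2<700$.
\end{proof}

\subsubsection{Lower bound for Pauli observables}

The $d^2$ Pauli matrices, divided by $\sqrt d$, are an orthonormal basis for the $d\times d$
matrices. We will use this in the following equivalent forms:
\begin{equation}\label{eq:pauli}
\begin{gathered}
\sum_P|\Tr(PX)|^2=d\|X\|_2^2,\qquad \sum_PP\otimes P=d\,\mathrm{SWAP},\\
\sum_PPXP=d\Tr(X)I,\qquad \sum_PPXP^{\mathsf T}=dX^{\mathsf T}.
\end{gathered}
\end{equation}
For the $M=d^2-1$ nonidentity Paulis, the first identity gives $\kappa=d-1$.
Lemma~\ref{lem:budget} then yields:

\begin{corollary}\label{cor:pauli}
Without quantum memory, estimating all Pauli observables in the sense of~\eqref{eq:goal} takes
at least $(d+1)/(18\eps^2)$ copies, for every $0<\eps<1$.
\end{corollary}

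\subsubsection{Upper bound}\label{sec:upper}

For completeness we recall the upper bound, which rests on the classical shadows
of~\cite{HKP20}.

\begin{theorem}
Let $\|O_i\|\le1$ and $0<\eps<1$. Without quantum memory, $O(\min(M,d)/\eps^2)$ copies suffice
for~\eqref{eq:goal}. With a further factor $O(\log 2M)$, all estimates are correct
simultaneously with probability at least $2/3$.
\end{theorem}
\begin{proof}
By Chebyshev's inequality, it suffices to measure each $O_i$ on $\lceil3/\eps^2\rceil$ copies.
Alternatively, measure every copy in a fresh Haar-random basis. The observed state $\phi$ has
density $d\Tr(\rho\phi)$ with respect to Haar measure. Let $A$ be the traceless part of $O_i$,
so that $\Tr A^2\le d$. The Haar average of $\phi^{\otimes j}$ is the sum of the permutation
operators divided by $d(d+1)\cdots(d+j-1)$. It follows that $(d+1)\Tr(A\phi)$ has mean
$\Tr(A\rho)$ and second moment $\frac{d+1}{d+2}(\Tr A^2+2\Tr\rho A^2)\le3d$. So the same
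$\lceil9d/\eps^2\rceil$ copies serve every $i$. For the last claim, take medians of
$O(\log2M)$ repetitions.
\end{proof}

\subsection{Testing purity}\label{sec:purity}

Here and in Section~\ref{sec:channels} we use the following observation. Suppose that, at every
node of depth $t$ reachable under both of two hypotheses, the two laws of the next outcome are
within total variation distance $\delta_t$. Coupling the runs step by step shows that the leaf
distributions are within $\sum_{t<T}\delta_t$. When the unknown object is random, the law of the
next outcome is obtained by measuring the posterior mean of the state.

\begin{theorem}\label{thm:purity}
Without quantum memory, distinguishing a Haar-random pure state from $I/d$ with probability
$2/3$ takes at least $\sqrt{d/3}$ copies.
\end{theorem}
\begin{proof}
Fix a node with outcomes $\psi_1,\dots,\psi_t$. Put $f(v)=\prod_j\langle\psi_j|v\rangle$, and let
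$\Pi$ project onto the orthogonal complement of the $\ket{\psi_j}$. Write a standard complex
Gaussian vector as $g=rv$, where $r=\|g\|$ is independent of the Haar-random unit vector $v$.
Since $\E r^{2t+2}=(d+t)\E r^{2t}$, the posterior mean is
\[
\bar\rho=\frac{\E|f(v)|^2vv^\dagger}{\E|f(v)|^2}
=\frac1{d+t}\cdot\frac{\E|f(g)|^2gg^\dagger}{\E|f(g)|^2}\succeq\frac{\Pi}{d+t}.
\]
The inequality holds because $f(g)$ depends only on $(I-\Pi)g$, while $\Pi g$ is independent of
that vector and has mean zero and covariance $\Pi$. Also $I/d\succeq\Pi/(d+t)$, so
$\frac12\|\bar\rho-I/d\|_1\le1-\frac{d-t}{d+t}\le2t/d$. The leaf distributions are thus within
$T^2/d$, and success requires this to be at least $1/3$.
\end{proof}

\section{Separation with bounded quantum memory}

The algorithm now keeps $k$ qubits in addition to its classical record. In round $t$ it applies
an arbitrary channel $\Phi_t$ that maps the record, the memory and a fresh copy to a new
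classical record and a new $k$-qubit memory.

\begin{theorem}\label{thm:memory}
If such an algorithm estimates $|\Tr(P\rho)|$ for all Paulis $P$ simultaneously, to accuracy
$\eps<1/2$ and with probability $2/3$, then $T\ge2^{(n-k)/2}/\sqrt3$.
\end{theorem}
\begin{proof}
Let $P$ be a uniformly random nonidentity Pauli. Let $\Sigma_t^P$ and $\Sigma_t$ be the states of
the record and memory after $t$ rounds on the inputs $\rho_P=(I+P)/d$ and $I/d$. The algorithm
distinguishes these two cases, so $\E_P\|\Sigma_T^P-\Sigma_T\|_1\ge2/3$. We have
\begin{equation}\label{eq:hybrid}
\Sigma_t^P-\Sigma_t=\Phi_t\big((\Sigma_{t-1}^P-\Sigma_{t-1})\otimes\rho_P\big)
+\Phi_t(\Sigma_{t-1}\otimes P/d).
\end{equation}
The first term has trace norm at most $\|\Sigma_{t-1}^P-\Sigma_{t-1}\|_1$.

For the second, split $\Phi_t(\Sigma_{t-1}\otimes X/d)=\bigoplus_u\Lambda_u(X)$ according to the
record $u$. Each $\Lambda_u$ is completely positive with $2^k\times2^k$ outputs. The Choi matrices
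$C_u=\sum_{a,b}\ket a\bra b\otimes\Lambda_u(\ket a\bra b)$ are positive semidefinite and satisfy
$\sum_u\Tr C_u=1$. By orthogonality of the Paulis,
\[
\big(\E_P\|\Lambda_u(P)\|_1\big)^2\le2^k\E_P\|\Lambda_u(P)\|_2^2
\le\frac{2^kd}{d^2-1}\|C_u\|_2^2\le\frac43\,2^{k-n}(\Tr C_u)^2 .
\]
Take square roots, sum over $u$, and iterate~\eqref{eq:hybrid}. This gives
$2/3\le T\cdot\frac2{\sqrt3}\,2^{(k-n)/2}$.
\end{proof}

\section{Separations in learning quantum channels}\label{sec:channels}

In each experiment, an algorithm without quantum memory prepares a pure state of the $n$-qubit
system and an arbitrary ancilla, applies the unknown channel to the system, and measures
everything. As before, it is adaptive and we may take the POVM elements to have rank one. Let
$\mathcal D(X)=\Tr(X)I/d$ be the completely depolarizing channel, and let $G$ be one of the
groups $U(d)$, $O(d)$ and $\mathrm{Sp}(d/2)$.

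\begin{theorem}\label{thm:channel}
Let $U\in G$ be Haar-random and drawn once. After $T$ experiments, the leaf distributions for
$X\mapsto UXU^\dagger$ and for $\mathcal D$ are within total variation distance $6\sqrt{T^3/d}$.
\end{theorem}

We may assume $d\ge4$ and $T\le d$, since otherwise the bound is trivial.

\subsection{Prerequisites}

\begin{lemma}\label{lem:twirl}
There is a set $\cP$ of at least $3d^2/8$ Paulis such that $e^{isP}\in G$ for all $P\in\cP$ and
$s\in\mathbb R$, and such that the channel $\cT(X)=|\cP|^{-1}\sum_{P\in\cP}PXP$ satisfies
$\cT^2(X)=\lambda X$ for all traceless $X$, where $0\le\lambda\le1/9$.
\end{lemma}
\begin{proof}
For $U(d)$, take all Paulis, so that $\lambda=0$. The other two groups have the form
$\{U\in U(d):U^\star=U^{-1}\}$ with $X^\star=B^{-1}X^{\mathsf T}B$. Here $B=I$ for $O(d)$, and
$B=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ for $\mathrm{Sp}(d/2)$. In both
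cases $B$ is a multiple of a Pauli and $B^{\mathsf T}=\beta B$ with $\beta=\pm1$. Every Pauli
therefore has $P^\star=\pm P$. Let $\cP$ consist of those with $P^\star=-P$; for these,
$e^{isP}\in G$. By~\eqref{eq:pauli},
\[
\sum_{P\in\cP}PXP=\frac12\sum_{\text{all }P}PX(P-P^\star)=\frac d2\big(\Tr(X)I-\beta X^\star\big).
\]
Setting $X=I$ gives $|\cP|=d(d-\beta)/2$. The map $\star$ is a trace-preserving involution, so
$\lambda=(d-\beta)^{-2}$.
\end{proof}

For smooth $f:G\to\mathbb C$ and $P\in\cP$, put $\partial_Pf(U)=\frac{d}{ds}f(e^{isP}U)|_{s=0}$.
Write $|\nabla f|^2=\sum_{P\in\cP}|\partial_Pf|^2$ and $L=-\sum_{P\in\cP}\partial_P^2$.
Invariance of Haar measure gives $\E\partial_Pf=0$, and hence the integration by parts formula
\begin{equation}\label{eq:parts}
\E[\bar f\,Lh]=\sum_{P\in\cP}\E\big[\overline{\partial_Pf}\,\partial_Ph\big].
\end{equation}

\begin{lemma}\label{lem:degree}
If $f(U)=\Tr(FU^{\otimes t})$ for a matrix $F$ and $t\le d$, then $\E|\nabla f|^2\le2td^2\E|f|^2$.
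\end{lemma}
\begin{proof}
Let $H_P=\sum_{j=1}^tP^{(j)}$, where $P^{(j)}$ acts on the $j$th tensor factor. Then
$Lf=\Tr(FKU^{\otimes t})$ with $K=\sum_{P\in\cP}H_P^2$. By~\eqref{eq:pauli},
\[
K\preceq\sum_{\text{all }P}H_P^2=td^2I+d\sum_{j\ne j'}\mathrm{SWAP}_{jj'}\preceq2td^2I .
\]
Let $K=\sum_\mu\mu\,\Pi_\mu$ be the spectral decomposition, and put
$f_\mu=\Tr(F\Pi_\mu U^{\otimes t})$. Then $f=\sum_\mu f_\mu$ and $Lf_\mu=\mu f_\mu$.
By~\eqref{eq:parts}, $L$ is symmetric, so the $f_\mu$ are orthogonal and
$\E|\nabla f|^2=\E[\bar fLf]=\sum_\mu\mu\E|f_\mu|^2\le2td^2\E|f|^2$.
\end{proof}

\subsection{Depolarizing channel versus a random group element}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
Fix a reachable node at depth $t$, with past inputs $\phi_j$ and outcomes $\psi_j$. The posterior
density of $U$ is $|f|^2$, where $f(U)$ is the multiple of
$\prod_j\bra{\psi_j}U\otimes I\ket{\phi_j}$ with $\E|f|^2=1$. This is a homogeneous polynomial of
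degree $t$ in the entries of $U$, so Lemma~\ref{lem:degree} applies. Let $\phi$ be the next input,
and put
\[
\rho_U=(U\otimes I)\phi(U\otimes I)^\dagger,\qquad\bar\rho=\E|f|^2\rho_U,\qquad
\Delta=\bar\rho-\mathcal D(\phi).
\]
Here and below, $P$, $\cT$ and $\mathcal D$ act on the system alone.

Let $W$ be Hermitian with $\|W\|\le1$, and put $h(U)=\Tr(W\rho_U)$. Then
$\partial_Ph=i\Tr(W[P,\rho_U])=-2\operatorname{Im}\Tr(PY)$, where $Y=\Tr_{\rm anc}(\rho_UW)$ has
$\|Y\|_2\le\|Y\|_1\le1$. So $|\nabla h|^2\le4d$ by~\eqref{eq:pauli}. Differentiating again gives
$Lh=2|\cP|\Tr\big(W(\rho_U-\cT\rho_U)\big)$. Since $\cT$ fixes $\mathcal D(\phi)$, integration by
parts and Cauchy--Schwarz give
\[
2|\cP|\Tr\big(W(\Delta-\cT\Delta)\big)=\E\big[|f|^2Lh\big]
\le2\E\big[|f|\,|\nabla f|\,|\nabla h|\big]\le2\sqrt{2td^2}\sqrt{4d}.
\]
Maximizing over $W$ and using $|\cP|\ge3d^2/8$, we get $\|\Delta-\cT\Delta\|_1\le8\sqrt{t/d}$.

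The partial trace of $\Delta$ over the system is zero, so Lemma~\ref{lem:twirl} gives
$(1-\lambda)\Delta=(\mathrm{id}+\cT)(\Delta-\cT\Delta)$. Therefore
$\frac12\|\Delta\|_1\le\frac98\|\Delta-\cT\Delta\|_1\le9\sqrt{t/d}$. By the coupling of
Section~\ref{sec:purity}, the leaf distributions are within
$\sum_{t<T}9\sqrt{t/d}\le6\sqrt{T^3/d}$.
\end{proof}

\subsection{Symmetry distinction}

\begin{corollary}\label{cor:channel}
Without quantum memory, each of the following tasks takes at least $d^{1/3}/7$ experiments to
solve with probability $2/3$: distinguishing $\mathcal D$ from a Haar-random element of $G$, and
deciding from which of the three groups a Haar-random element was drawn.
\end{corollary}
\begin{proof}
Put $\tau=6\sqrt{T^3/d}$. Comparing each hypothesis with $\mathcal D$ bounds the success
probabilities, under equal priors, by $(1+\tau)/2$ and $1/3+\tau$ respectively. In both cases
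success forces $\tau\ge1/3$, that is, $T^3\ge d/324$.
\end{proof}

\begin{thebibliography}{CHLLS23}\small
\bibitem[Aar18]{Aar18} S.~Aaronson. Shadow tomography of quantum states. STOC 2018.
\bibitem[AA25]{AA25} I.~Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.
\bibitem[ACQ22]{ACQ22} D.~Aharonov, J.~Cotler and X.-L.~Qi. Quantum algorithmic measurement. \emph{Nature Communications} 13, 2022.
\bibitem[AB26]{AB26} O.~Akresh and J.~Beckey. Tight bounds for purity and product testing from partial transposition. arXiv:2608.27217.
\bibitem[Bar02]{Bar02} A.~Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.} 2, 2002.
\bibitem[BBBV97]{BBBV97} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\bibitem[BCL20]{BCL20} S.~Bubeck, S.~Chen and J.~Li. Entanglement is necessary for optimal quantum property testing. FOCS 2020.
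\bibitem[CCHL21]{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang and J.~Li. Exponential separations between learning with and without quantum memory. FOCS 2021. arXiv:2111.05881.
\bibitem[CGY24]{CGY24} S.~Chen, W.~Gong and Q.~Ye. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105.
\bibitem[CGZ26]{CGZ26} Senrui Chen, W.~Gong and S.~Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952.
\bibitem[CHLLS23]{CHLLS23} S.~Chen, B.~Huang, J.~Li, A.~Liu and M.~Sellke. When does adaptivity help for quantum state learning? FOCS 2023.
\bibitem[CWLY23]{CWLY23} K.~Chen, Q.~Wang, P.~Long and M.~Ying. Unitarity estimation for quantum channels. arXiv:2212.09319.
\bibitem[Har13]{Har13} A.~Harrow. The church of the symmetric subspace. arXiv:1308.6595.
\bibitem[Has07]{Has07} M.~Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76, 2007.
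\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.
\bibitem[HKP21]{HKP21} H.-Y.~Huang, R.~Kueng and J.~Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Phys. Rev. Lett.} 126, 2021.
\bibitem[LDT$^+$26]{Liu26} Z.~Liu, Z.~Du, Y.~Tang, Z.-W.~Liu, J.~Eisert and I.~Roth. Efficient certification of time-reversal symmetry requires entanglement. arXiv:2610.01555.
\bibitem[LN22]{LN22} A.~Lowe and A.~Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438.
\bibitem[Mar63]{Mar63} M.~Marcus. The permanent analogue of the Hadamard determinant theorem. \emph{Bull. Amer. Math. Soc.} 69, 1963.
\bibitem[TS26]{TS26} Y.~Tao and H.~Shen. Structural lower bounds for quantum property estimation with persistent memory. arXiv:2611.05792.
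\bibitem[Yu97]{Yu97} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, Springer, 1997.
\end{thebibliography}

\end{document}
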